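\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{conjecture}{Conjecture}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\I}{\mathbf{I}}
\renewcommand{\P}{\mathbf{P}}
\renewcommand{\S}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\w}{\mathbf{w}}
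\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\OPT}{\mathit{OPT}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Optimal Polynomial-Time Active Learning for Single Neuron and Multi-Index Models with Lipschitz Non-Linearities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computational complexity of active learning for single neuron and multi-index models on arbitrary data with adversarial labels. From $\tilde O(d)$ labels, a Lipschitz neuron can be fit to error $C\cdot\min_\w(\|f(\X\w)-\y\|_2^2+\eps\|\X\w\|_2^2)$, but existing guarantees assume that a non-convex problem on the sample is solved exactly.

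We determine the exact factor $C$ achievable in polynomial time, for every fixed $\eps$ and every efficiently computable Lipschitz non-linearity of any fixed number of indices, and also when the non-linearity is unknown. One algorithm attains it from $\tilde O(d)$ labels: leverage score sampling, followed by a semidefinite program and Gaussian rounding. For proper learners with norm-bounded output, any better factor is NP-hard, even given all labels. For unrestricted predictors the optimal factor has a closed form, and beating it requires $d^{2-o(1)}$ labels under the planted constraint satisfaction conjecture. For the ReLU this factor is $(27\eps)^{-1/2}+O(1)$. For proper learning we obtain a dichotomy: monotone neurons admit $C=O(\eps^{-1/2})$, and every other model has $C=\Theta(1/\eps)$, the same order as for predicting zero.
\end{abstract}

\section{Introduction}
This paper asks how well an \emph{efficient} algorithm can actively learn a function $\x\mapsto f(\W^T\x)$, where $\W\in\R^{d\times k}$ and $f:\R^k\to\R$ is Lipschitz. The case $k=1$ is a single neuron. Larger $k$ gives multi-index models, which include neural networks with $k$ units in the first layer. Such models serve as surrogates for parametric differential equations, where each label costs a numerical solve and the target need not belong to the model class. One therefore wants to use few labels, with no assumption on the data matrix $\X\in\R^{n\times d}$ or the target $\y\in\R^n$.

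Gajjar, Hegde and Musco \cite{GHM} gave the first guarantee of this kind. For a $1$-Lipschitz $f:\R\to\R$ with $f(0)=0$, they read $\tilde O(d^2/\eps^4)$ labels chosen by leverage scores and find $\hat\w$ with
\begin{equation}\label{eq:ghm}
\|f(\X\hat\w)-\y\|_2^2\le C\left(\|f(\X\w^*)-\y\|_2^2+\eps\|\X\w^*\|_2^2\right).
\end{equation}
Here $\w^*$ is the best fit and $C$ is an absolute constant. They also showed that an additive term cannot be avoided. Later work reduced the number of labels to $\tilde O(d/\eps^2)$, brought $C$ close to $1$, and allowed $f$ to be unknown \cite{GTX,LT,ILTW}.

All of these algorithms end by finding the global minimum of a non-convex function, and \cite{GTX} poses computational efficiency as an open direction. We determine how much of the guarantee survives in polynomial time. Our answer also covers multi-index models and unknown non-linearities, the two extensions proposed in \cite{GHM}.

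\subsection{Our Contributions}
A \emph{link} is a $1$-Lipschitz function $f:\R^k\to\R$ with $f(\mathbf 0)=0$, and $\Lip_k$ is the set of all links on $\R^k$. Links act on matrices row by row. The analysis in \cite{GHM} does not use the optimality of $\w^*$, so we let the benchmark choose the best trade-off between the two terms of \eqref{eq:ghm}.

\begin{problem}[Multi-Index Regression]\label{prob}
Fix a non-empty family $\cF\subseteq\Lip_k$ and $\eps\in(0,1]$. Given $\X$ and query access to $\y$, let
\[
\cL_\eps(f,\W)=\|f(\X\W)-\y\|_2^2+\eps\|\X\W\|_F^2,\qquad \OPT_\eps=\inf_{f\in\cF,\ \W\in\R^{d\times k}}\cL_\eps(f,\W).
\]
An algorithm has \emph{factor} $C$ if, on every input, with probability at least $9/10$ it returns $\hat\y\in\R^n$ with $\|\hat\y-\y\|_2^2\le C\cdot\OPT_\eps$.
\end{problem}

Predicting zero has factor $1+1/\eps$. With unlimited time, every factor above $1$ is achievable from $\tilde O(d)$ labels. We show that the factor achievable in polynomial time is governed by how much $\E f(T)$ can change while the first two moments of $T$ stay fixed.

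\begin{definition}[Two-Moment Threshold]\label{def:star}
For a finitely supported random vector $T$ in $\R^k$, let $s_f(T)=\left(\Var f(T)+\eps\,\E\|T\|_2^2\right)^{1/2}$. Define
\[
\Gamma^*(\cF,\eps)=1+\sup\left(\frac{\E f(T)-\E f(T')}{s_f(T)+s_f(T')}\right)^2 ,
\]
where the supremum is over $f\in\cF$ and all $T,T'\not\equiv\mathbf 0$ with equal means and equal covariance matrices.
\end{definition}

Our algorithms need $\cF$ to be \emph{explicit} (Definition \ref{def:net}). This holds for any single efficiently computable link, and for the whole of $\Lip_k$. The families and the numbers $\eps$ and $C$ are treated as constants.

\begin{theorem}[Main Result]\label{thm:main}
Let $\Gamma^*=\Gamma^*(\cF,\eps)$.
\begin{enumerate}
\item[(a)] If $\cF$ is explicit and $C>\Gamma^*$, there is a polynomial-time algorithm with factor $C$ that reads $O(d\log^3d+d\log n)$ non-adaptively chosen labels.
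\item[(b)] Let $1\le C<\Gamma^*$ and $\gamma\in(0,1)$. Assume the planted constraint satisfaction conjecture of Feldman, Perkins and Vempala (Conjecture \ref{conj}). Then no polynomial-time algorithm has factor $C$ while reading at most $d^{2-\gamma}\,\mathrm{polylog}(n)$ labels, even adaptively.
\end{enumerate}
\end{theorem}

Often the output must itself be a model of a given form. For a non-empty $\cG\subseteq\Lip_q$, a \emph{$\cG$-learner} returns $g\in\cG$ and $\hat\W\in\R^{d\times q}$, and predicts $\hat\y=g(\X\hat\W)$. Proper learning is the case $\cG=\cF$. The learner is \emph{bounded} if its success event also includes $\|\X\hat\W\|_F\le B\|\y\|_2$ for some constant $B$, however large. The algorithm of \cite{GHM} is bounded. For such learners we again find the exact threshold, and the lower bound needs only $\mathsf{NP}\ne\mathsf{RP}$.

\begin{theorem}[Prescribed Output]\label{thm:proper}
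The number $\Gamma=\Gamma(\cF,\cG,\eps)$ of Definition \ref{def:gamma} satisfies $\Gamma^*\le\Gamma\le1+1/\eps$, and:
\begin{enumerate}
\item[(a)] If $\cF$ and $\cG$ are explicit and $C>\Gamma$, then Algorithm \ref{alg} is a polynomial-time bounded $\cG$-learner with factor $C$. It reads $O(d\log^3d+d\log n)$ non-adaptively chosen labels.
\item[(b)] If $C<\Gamma$ and $\mathsf{NP}\ne\mathsf{RP}$, then no polynomial-time bounded $\cG$-learner has factor $C$, even if it reads every label. The word ``bounded'' can be dropped if, for some $c>0$,
\begin{equation}\label{eq:growth}
g(\bt)^2+g(-\bt)^2\ge c\min(\|\bt\|_2^2,1)\quad\text{for all }g\in\cG,\ \bt\in\R^q.
\end{equation}
\end{enumerate}
\end{theorem}

Thus, for a prescribed output class, an efficient learner gains nothing in the worst case from labels beyond the first $\tilde O(d)$. Condition \eqref{eq:growth} holds for the ReLU, sigmoid, tanh, softplus, absolute value, GELU and SiLU, once they are shifted and scaled to be links.

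Neither threshold involves $n$ or $d$, and both can be evaluated in cases of interest. Call $f$ a \emph{monotone neuron} if $f(\bt)=h(\langle\bu,\bt\rangle)$ for a unit vector $\bu$ and a monotone $h$.

\begin{theorem}[Values of the Thresholds]\label{thm:values}
Asymptotic statements are for $\eps\to0$.
\begin{enumerate}
\item[(a)] If every $f\in\cF$ is a monotone neuron, then $\Gamma(\cF,\cF,\eps)\le\frac12(1+\sqrt{1+1/\eps})$. Otherwise $\Gamma(\cF,\cG,\eps)=\Theta(1/\eps)$ for every fixed $\cG$.
\item[(b)] If $f\in\Lip_1$ is non-constant and bounded on a half-line, then $\Gamma^*(\{f\},\eps)=\Omega(\eps^{-1/2})$. For the ReLU and $\eps\le1/4$,
\[
\frac1{\sqrt{27\eps}}+\frac23\ \le\ \Gamma^*\ \le\ \frac1{\sqrt{27\eps}}+1 .
\]
\item[(c)] For $f(t)=|t|$ and $\eps\le1/4$, we have $\Gamma(\{f\},\{f\},\eps)=(1-\frac2\pi)(1+\frac1\eps)$, while $\Gamma^*\le2$.
\end{enumerate}
\end{theorem}

Both thresholds are therefore $\Theta(\eps^{-1/2})$ for the ReLU, sigmoid, tanh and softplus. For the GELU, the SiLU, or a sum of two ReLUs, efficient proper learning improves on predicting zero by only a constant factor. Corollary \ref{cor} shows that \eqref{eq:ghm}, in its original form, is NP-hard to achieve for the ReLU.

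\subsection{Related Work}
The closest work is \cite{GHM,GTX,LT,ILTW}, which concerns label complexity. Our concentration bound adapts the method of \cite{GTX}, namely chaining, dual Sudakov minoration and a multi-scale net of links. We make no attempt to optimize its dependence on $\eps$.

Efficient agnostic learners with constant factors are known under assumptions such as Gaussian or log-concave data, with or without queries \cite{DKTZ,DKKTZ}. Under weaker assumptions, error of order $\sqrt{\OPT}$ is known for the ReLU \cite{FCG} and for unknown monotone links \cite{GGKS}. These results correspond to the factor $O(\eps^{-1/2})$, so the order of that upper bound is not new. In the other direction, purely multiplicative approximation is NP-hard for a ReLU \cite{GKMR}. Under an assumption on random XOR formulas, \cite{DKMR} rules out constant factors for several activations, even for improper learners with polynomially many samples. In these hardness results the additive error is absent or is allowed to shrink. They do not locate the best factor for a given $\eps$, or classify the non-linearities.

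Theorem \ref{thm:proper} is modeled on Raghavendra's theorem that, under the Unique Games Conjecture, one semidefinite program is optimal for all constraint satisfaction problems \cite{Rag}. An average-case analogue was proposed in \cite{BKS}. Our NP-hardness proof uses the Smooth Label Cover framework of \cite{GRSW,BRS}, which gave tight bounds for particular geometric problems. Lemma \ref{lem:flat} is a scale-free, matrix-valued form of the decoding argument in \cite{BRS}, and the constant $2/\pi$ above is that of the little Grothendieck problem \cite{Nes,BRS}. Moment-matching gadgets were used for hardness of learning in \cite{FGRW}. The use of random constraints to limit improper learners with few samples goes back to \cite{DLS}.

\section{Preliminaries}
\textbf{Notation.} From now on $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices. The rows of $\X$ are $\x_i$, and $\be_c$ is a standard basis vector. We write $t_+=\max(t,0)$ and $t_-=(-t)_+$. Inputs are rational. Square roots, Gaussian samples and values of links are computed to polynomially many bits, and we suppress the negligible errors this causes.

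For a finitely supported random vector $T$ and a label $y$, put
\[
\ell_f(T,y)=\E\left[(f(T)-y)^2+\eps\|T\|^2\right]=(\E f(T)-y)^2+s_f(T)^2 .
\]
Both $\sqrt{\ell_f(T,y)}$ and $s_f(T)$ are $\sqrt2$-Lipschitz in $T$ for the $L^2$ norm. Since $|y|\le|f(\bt)-y|+\|\bt\|$, Cauchy--Schwarz gives
\begin{equation}\label{eq:trivial}
y^2\le(1+1/\eps)\,\ell_f(T,y),\qquad \OPT_\eps\le\|\y\|^2\le(1+1/\eps)\,\OPT_\eps .
\end{equation}
We can therefore afford additive errors that are small multiples of $\|\y\|^2$.

A random vector is \emph{isotropic} if it has mean zero and identity covariance. If $T$ has mean $\bmu$ and covariance $\V\V^T$, then $T=\bmu+\V U$ for a finitely supported isotropic $U$. Indeed, take $U=\V^+(T-\bmu)+(\I-\V^+\V)\xi$, where $\xi$ is an independent vector of random signs.

\medskip\noindent\textbf{Importance Sampling.} After deleting dependent columns, we assume that $\X$ has rank $d\ge1$. Its leverage scores $\tau_i=\x_i^T(\X^T\X)^{-1}\x_i$ sum to $d$. Let $p_i=\frac{\tau_i}{2d}+\frac1{2n}$. A \emph{sampling matrix} $\S\in\R^{m\times n}$ has independent rows, each equal to $\be_i^T/\sqrt{mp_i}$ with probability $p_i$. Then $\E\|\S\y\|^2=\|\y\|^2$. The matrix Chernoff inequality \cite[Theorem 5.1.1]{Tropp} gives the following.

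\begin{lemma}[Subspace Embedding]\label{lem:embed}
There is an absolute constant $c$ such that, for $\eta,\beta\in(0,1)$ and $m\ge cd\log(2d/\beta)/\eta^2$, with probability at least $1-\beta$ we have $\|\S\X\w\|^2\in(1\pm\eta)\|\X\w\|^2$ for all $\w$. If $\X$ has orthonormal columns, then also $\E\|\S\X\|_{op}^2\le2$.
\end{lemma}

\noindent\textbf{Nets of Links.} We handle unknown links by enumeration.

\begin{definition}[Explicit Family]\label{def:net}
For $0<a\le b$, an \emph{$(\eta,a,b)$-net} of $\cF$ is a subset $\cF'$ such that each $f\in\cF$ has a \emph{neighbor} $f'\in\cF'$ with $|f(\bt)-f'(\bt)|\le\eta(\|\bt\|+a)$ whenever $\|\bt\|\le b$. The family is \emph{explicit} if, for each fixed $\eta$, such a net can be listed, and its members evaluated, in time polynomial in $b/a$ and the bit length.
\end{definition}

\begin{lemma}\label{lem:net}
The family $\Lip_k$ is explicit. For fixed $k$ and $\eta$, every $\cF\subseteq\Lip_k$ has an $(\eta,a,b)$-net of size $(2b/a)^{O(1)}$.
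\end{lemma}

\noindent\textbf{Gaussian Rounding.} A \emph{rounding} is a tuple $\rho=(\A,\B_1,\dots,\B_r)$ of $q\times k$ matrices. Its norm is given by $\|\rho\|^2=\|\A\|^2+\sum_j\|\B_j\|^2$. It maps a random vector $T$ in $\R^k$ to the Gaussian vector
\[
\rho(T)=\A\,\E T+\sum_j\B_jZ_j,\qquad Z_j\sim\mathcal N(\mathbf 0,\Cov T)\text{ independent.}
\]
The norm of $\rho$ and the law of $\rho(T)$ depend on the $\B_j$ only through $\sum_j\mathrm{vec}(\B_j)\mathrm{vec}(\B_j)^T$. By factoring this matrix we may always take $r=qk$.

\begin{definition}[Rounding Threshold]\label{def:gamma}
A \emph{test} is a finite list of triples $(\omega_i,T_i,y_i)$, with weights $\omega_i>0$, finitely supported $T_i$ in $\R^k$, and labels $y_i$ that are not all zero. Define
\[
\Gamma_R=\sup_{f\in\cF,\ \text{tests}}\ \ \inf_{g\in\cG,\ \|\rho\|\le R}\ \frac{\sum_i\omega_i\,\E\big(g(\rho(T_i))-y_i\big)^2}{\sum_i\omega_i\,\ell_f(T_i,y_i)},\qquad \Gamma(\cF,\cG,\eps)=\inf_{R>0}\Gamma_R .
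\]
\end{definition}
The zero rounding and \eqref{eq:trivial} give $\Gamma_R\le1+1/\eps$. The test $(1,\mathbf 0,1)$ gives $\Gamma_R\ge1$.

\section{Main Result}
We first analyze Algorithm \ref{alg}, then relate the two thresholds, and then give the reductions. The pieces are assembled in Section \ref{sec:proof}. Lemmas \ref{lem:net}, \ref{lem:conc}, \ref{lem:flat} and \ref{lem:bits} are proved in the Appendix.

Given $\S$, let $\tilde\X$ and $\tilde\y$ consist of the $m$ sampled rows and labels, without rescaling. If the $l$-th sample is row $i$, give it weight $\omega_l=1/(mp_i)\in[1/m,2n/m]$. For a matrix $\bU$ with rows $\bu_1,\dots,\bu_m$, put $\|\bU\|_\omega^2=\sum_l\omega_l\|\bu_l\|^2$. Let $\P$ be the projection onto the column span of $\tilde\X$ that is orthogonal for this norm. Put
\[
\cL^\S_\lambda(f,\W)=\|f(\tilde\X\W)-\tilde\y\|_\omega^2+\lambda\|\tilde\X\W\|_\omega^2,\qquad \OPT^\S_\eps=\inf_{f\in\cF,\,\W}\cL_\eps^\S(f,\W).
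\]

Our relaxation chooses the laws of random vectors $T_1,\dots,T_m$ on a finite grid $\mathcal Q\subset\R^k$. It also chooses a Gaussian random matrix $\bT\in\R^{m\times k}$ whose $l$-th row has the same mean and covariance as $T_l$. It minimizes
\begin{equation}\label{eq:sdp}
\sum_l\omega_l\,\ell_f(T_l,\tilde y_l)+\frac1\eta\,\E\|(\I-\P)\bT\|_\omega^2 .
\end{equation}
The objective and the constraints are linear in the grid probabilities and in the positive semidefinite second moment matrix of $(1,\bT)$. So this is a semidefinite program with a bounded feasible set. Uniform $T_l$ and uncorrelated rows give a strictly feasible point. Hence the ellipsoid method finds a near-optimal feasible solution in polynomial time \cite{GLS}. To round a solution with $\rho$, we draw independent copies $\mathbf Z_j$ of $\bT-\E\bT$ and form
\begin{equation}\label{eq:round}
\bU=(\E\bT)\A^T+\sum_j\mathbf Z_j\B_j^T .
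\end{equation}
The $l$-th row of $\bU$ has the law of $\rho(T_l)$.

\begin{algorithm}[h]
\caption{Leverage Score Sampling with Gaussian Rounding}\label{alg}
\textbf{input}: Matrix $\X$, query access to $\y$, constants $R$ and $\eta$, sample size $m$.\\
\textbf{output}: A link $\hat g\in\cG$ and weights $\hat\W\in\R^{d\times q}$.
\begin{algorithmic}[1]
\STATE Draw $J=\lceil10/\eta\rceil$ sampling matrices and query their labels. Keep the matrix $\S$ with the smallest $Y=\|\S\y\|$. If $Y=0$, return any link and $\hat\W=\mathbf 0$.
\STATE Set $a=Y/\sqrt n$, $b=Y\sqrt m/\eta$ and $\mathcal Q=\{\bt\in\eta a\mathbb Z^k:\|\bt\|\le b\}$. List $(\eta,a,b)$-nets $\cF'$ of $\cF$ and $\cG'$ of $\cG$.
\STATE For each $f\in\cF'$, solve \eqref{eq:sdp} to additive error $\eta Y^2$.
\STATE For each solution, and each $\rho$ in an $\eta$-net of the roundings of norm at most $R$, draw $J$ samples $\bU$ from \eqref{eq:round}. For each sample, record a $\W$ with $\tilde\X\W=\P\bU$.
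\STATE \textbf{return} the $g\in\cG'$ and the recorded $\W$ that minimize $\cL^\S_\eta(g,\W)$.
\end{algorithmic}
\end{algorithm}

Since $b/a=\sqrt{mn}/\eta$, the running time is polynomial. In the next claim and in the proof of Theorem \ref{thm:proper}(a), the constants in $O(\cdot)$ depend on $k,q,\eps,R$ but not on $\eta$, and $\eta$ is sufficiently small.

\begin{claim}\label{claim:sdp}
For every $\S$, with probability at least $0.99$, we have $\cL^\S_\eta(\hat g,\hat\W)\le\Gamma_R\cdot\OPT^\S_\eps+O(\sqrt\eta)Y^2$.
\end{claim}
\begin{proof}
Assume $Y>0$. If $\|\V\|_\omega\le Y/\eta$, then all rows of $\V$ have norm at most $b$. Since $\sum_l\omega_l\le2n$, a link $h$ and its neighbor $h'$ then satisfy
\begin{equation}\label{eq:neighbor}
\|h(\V)-h'(\V)\|_\omega\le\eta\big(\|\V\|_\omega+\sqrt2\,Y\big).
\end{equation}

Choose $(f^*,\W^*)$ with $\cL_\eps^\S(f^*,\W^*)\le\min(Y^2,\OPT^\S_\eps+\eta Y^2)$. Then $\|\tilde\X\W^*\|_\omega\le Y/\sqrt\eps$. Round the entries of $\tilde\X\W^*$ toward zero so that its rows lie in $\mathcal Q$. This moves the matrix by $O(\eta)Y$. Let $f\in\cF'$ be the neighbor of $f^*$. Point masses at the rounded rows are feasible for \eqref{eq:sdp}, with value at most $\OPT_\eps^\S+O(\eta)Y^2$. So the solution computed for $f$ satisfies
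\[
\sum_l\omega_l\ell_f(T_l,\tilde y_l)\le\OPT^\S_\eps+O(\eta)Y^2,\qquad \E\|\bT\|_\omega^2=O(Y^2),\qquad \E\|(\I-\P)\bT\|_\omega^2=O(\eta)Y^2 .
\]
The triples $(\omega_l,T_l,\tilde y_l)$ form a test. By Definition \ref{def:gamma}, there are $g\in\cG$ and $\rho$ with $\|\rho\|\le R$ and
\begin{equation}\label{eq:rounded}
\E\|g(\bU)-\tilde\y\|_\omega^2\le\Gamma_R\OPT_\eps^\S+O(\eta)Y^2 .
\end{equation}

The terms of \eqref{eq:round} are independent, and all but the first are centered. So for every $m\times m$ matrix $\mathbf D$,
\begin{equation}\label{eq:linear}
\E\|\mathbf D\bU\|_\omega^2\le\|\rho\|^2\,\E\|\mathbf D\bT\|_\omega^2 .
\end{equation}
As $\bU$ is linear in $\rho$, it follows that \eqref{eq:rounded} remains true when $\rho$ is replaced by the nearest rounding in the net. Taking $\mathbf D=\I-\P$ in \eqref{eq:linear} gives $\E\|\bU-\P\bU\|_\omega^2=O(\eta)Y^2$. Taking $\mathbf D=\P$ gives $\E\|\P\bU\|_\omega^2=O(Y^2)$. Since $g$ is $1$-Lipschitz, the recorded $\W$ satisfies
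\[
\E\,\cL^\S_\eta(g,\W)\le\Gamma_R\OPT_\eps^\S+O(\sqrt\eta)Y^2 .
\]
By Markov's inequality, a draw has $\cL_\eta^\S(g,\W)$ at most $1+\eta$ times its mean with probability at least $\eta/2$. So some draw does, with probability at least $1-e^{-5}$. For that draw $\|\tilde\X\W\|_\omega=O(Y/\sqrt\eta)$. By \eqref{eq:neighbor}, replacing $g$ by its neighbor in $\cG'$ costs $O(\sqrt\eta)Y^2$.
\end{proof}

\subsection{Concentration Bounds}
Because the labels are arbitrary, $\|\S\y\|^2$ need not concentrate. Up to a small error, however, this is the only discrepancy between the sampled loss and the true loss.

\begin{lemma}\label{lem:conc}
Fix $\mathcal H\subseteq\Lip_q$, $B\ge1$ and $\delta>0$, and let $\Delta=\|\S\y\|^2-\|\y\|^2$. There is $c=c(q,B,\delta)$ such that, for $m\ge cd(\log^3(2d)+\log(2n))$,
\[
\E\sup_{h\in\mathcal H,\ \|\X\W\|\le B\|\y\|}\Big|\,\|\S h(\X\W)-\S\y\|^2-\|h(\X\W)-\y\|^2-\Delta\,\Big|\le\delta\|\y\|^2 .
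\]
\end{lemma}

A negative $\Delta$ will be harmless. Step 1 of the algorithm ensures that $\Delta$ is not large and positive.

\subsection{Comparing the Thresholds}
The first lemma turns Definition \ref{def:star} into a test with two labels. The second shows that, with enough output indices, no other test is harder.

\begin{lemma}\label{lem:pair}
If $1\le C<\Gamma^*$, there are $f\in\cF$, vectors $T_0,T_1$ with equal means and covariances, labels $y_0<y_1$, and $\pi_0,\pi_1>0$ with sum $1$, such that
\begin{equation}\label{eq:pair}
\pi_0\pi_1(y_1-y_0)^2>C\big(\pi_0\ell_f(T_0,y_0)+\pi_1\ell_f(T_1,y_1)\big).
\end{equation}
Consequently $\Gamma(\cF,\cG,\eps)\ge\Gamma^*$ for every $\cG$.
\end{lemma}
\begin{proof}
Choose $f,T_0,T_1$ so that $\kappa=(\E f(T_1)-\E f(T_0))/(s_0+s_1)$ exceeds $\sqrt{C-1}$, where $s_j=s_f(T_j)$. Set
\[
y_0=\E f(T_0)-s_0/\kappa,\qquad y_1=\E f(T_1)+s_1/\kappa,\qquad \pi_j=s_{1-j}/(s_0+s_1).
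\]
The left side of \eqref{eq:pair} is $s_0s_1(\kappa+1/\kappa)^2$. The bracket on the right is $s_0s_1(1+1/\kappa^2)$. Their ratio is $1+\kappa^2>C$.

For every rounding, $\rho(T_0)$ and $\rho(T_1)$ have the same law. Also $\pi_0(z-y_0)^2+\pi_1(z-y_1)^2\ge\pi_0\pi_1(y_1-y_0)^2$ for all $z$. So the test $(\pi_j,T_j,y_j)_{j=0,1}$ shows that $\Gamma\ge C$. Together with $\Gamma\ge1$, this gives $\Gamma\ge\Gamma^*$.
\end{proof}

\begin{lemma}\label{lem:limit}
For every $C>\Gamma^*$ there is $q$ with $\Gamma(\cF,\Lip_q,\eps)<C$.
\end{lemma}
\begin{proof}
Let $\kappa=\sqrt{\Gamma^*-1}$, $r\ge k$ and $q=k(r+1)$. Given $f\in\cF$, define a function on $\R^k\times\R^{k\times r}=\R^q$ by
\[
g(\bmu,\V)=\inf\left\{\E f(T)+\kappa s_f(T)\ :\ \E T=\bmu,\ \Cov T=\V\V^T\right\}.
\]
Definition \ref{def:star} gives $|g(\bmu,\V)-\E f(T)|\le\kappa s_f(T)$ for every $T$ with these moments. By Cauchy--Schwarz, for every $y$,
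\begin{equation}\label{eq:predict}
(g(\bmu,\V)-y)^2\le\big(|\E f(T)-y|+\kappa s_f(T)\big)^2\le\Gamma^*\,\ell_f(T,y).
\end{equation}
The infimum ranges over $T=\bmu+\V U$ with $U$ isotropic in $\R^r$. For fixed $U$, the map $(\bmu,\V)\mapsto T$ is an isometry into $L^2$. So $g$ is $L$-Lipschitz with $L=1+\sqrt2\kappa$. Also $g(\mathbf 0)=0$, so $g(\cdot/L)$ is a link.

Use this link and the rounding $\rho(T)=L\cdot(\bmu,\hat\V)$, where $\bmu=\E T$ and $\hat\V=(Z_1,\dots,Z_r)/\sqrt r$. It has $\|\rho\|^2=2kL^2$. With $\Sig=\Cov T$, we can write $\hat\V=\Sig^{1/2}\mathbf G/\sqrt r$ for a standard Gaussian $k\times r$ matrix $\mathbf G$. Let $\mathbf O$ be $\mathbf G$ with its singular values replaced by $1$, and let $\V=\Sig^{1/2}\mathbf O$. Then $\V\V^T=\Sig$. Since $|\sigma-1|\le|\sigma^2-1|$ for $\sigma\ge0$,
\[
\E\|\hat\V-\V\|^2\le\mathrm{tr}(\Sig)\cdot\E\|\mathbf G\mathbf G^T/r-\I\|^2=\mathrm{tr}(\Sig)\,\frac{k(k+1)}r\le\frac{k(k+1)}{\eps r}\,\ell_f(T,y).
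\]
Combining this with \eqref{eq:predict} gives, for all $T$ and $y$,
\[
\E\big(g(\bmu,\hat\V)-y\big)^2\le\Big(\sqrt{\Gamma^*}+L\sqrt{k(k+1)/(\eps r)}\Big)^2\ell_f(T,y).
\]
The factor does not depend on $f$, and it is below $C$ for large $r$.
\end{proof}

\subsection{Hardness Reductions}
The NP-hardness reduction presents the learner with many independent copies of each vector in a test. A good solution selects a single copy. An efficient learner is forced to spread its weight over many copies, and the central limit theorem then turns its output into a Gaussian rounding.

Call a list of matrices $\B_1,\dots,\B_N$ \emph{$\theta$-flat} if $\max_j\|\B_j\|\le\theta(\sum_j\|\B_j\|^2)^{1/2}$.

\begin{lemma}\label{lem:flat}
For every $\theta\in(0,1)$ there is $N$ for which the following cases are NP-hard to distinguish, given a finite set $V$ and a rational basis of a subspace $\mathcal U\subseteq\R^{V\times[N]}$.
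\begin{itemize}
\item \textsc{Yes}: $\mathcal U$ contains the indicator vector of a set of the form $\{(v,j_v):v\in V\}$.
\item \textsc{No}: Let $(\B_{v,j})$ be any array of $q\times k$ matrices such that each of the $qk$ entries, as a function of $(v,j)$, lies in $\mathcal U$. Then $(\B_{v,j})_{j\le N}$ is $\theta$-flat for at least $(1-\theta)|V|$ elements $v$.
\end{itemize}
\end{lemma}

\begin{claim}\label{claim:np}
Let $0<C_1<\Gamma(\cF,\cG,\eps)$ and $\lambda>0$. There is a constant $H$ such that, unless $\mathsf{NP}=\mathsf{RP}$, no polynomial-time algorithm finds, with probability $9/10$ on every input $(\X,\y)$, a link $g\in\cG$ and weights $\W$ with
\begin{equation}\label{eq:penalized}
\|g(\X\W)-\y\|^2+\lambda\sum_i\min(\|\W^T\x_i\|^2,H)\le C_1\OPT_\eps .
\end{equation}
\end{claim}
\begin{proof}
\emph{The test.} Choose $C_1<C_2<C_3<\Gamma$ and a rational $\beta>0$ with $C_1(1+4k\beta)<C_2$. Put $H=12C_2/(\lambda\beta)$ and $R^2=4kH$. Since $\Gamma_R>C_3$, there are $f\in\cF$ and a test such that
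\begin{equation}\label{eq:test}
\sum_i\omega_i\ell_f(T_i,y_i)\le1,\qquad \sum_i\omega_i\E\big(g(\rho(T_i))-y_i\big)^2\ge C_3\quad\text{for all }g\in\cG,\ \|\rho\|\le R .
\end{equation}
We can arrange slack in both inequalities. Both sums are continuous in the weights, labels, atoms and probabilities of the test, uniformly in $g$ and $\rho$. So we may take all these numbers to be rational.

Add $2k$ \emph{guards} to the test: the triples $(\beta,\be_c,0)$ and $(\beta,\xi\be_c,0)$ for $c\in[k]$, where $\xi$ is a random sign. They increase $\sum_i\omega_i\ell_f(T_i,y_i)$ by at most $4k\beta$.

\emph{The instance.} Apply Lemma \ref{lem:flat} with a small rational $\theta$, fixed below. Let $u^1,\dots,u^D$ be the basis of $\mathcal U$. (If $\mathcal U=0$, reject.) For each $v\in V$, each triple $i$, and each outcome $(\bt_1,\dots,\bt_N)$ of $N$ independent copies $T_i^{(1)},\dots,T_i^{(N)}$ of $T_i$, create the row
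\[
\x=\Big(\sum_ju^\alpha_{v,j}\,\bt_j\Big)_{\alpha\in[D]}\in(\R^k)^D
\]
with label $y_i$. Repeat it $K\omega_i\Pr[(\bt_1,\dots,\bt_N)]$ times, where the constant $K$ is a common denominator. The instance has polynomial size.

Write $\W^T=(\W_1,\dots,\W_D)$ in blocks of $k$ columns, and put $\B_{v,j}=\sum_\alpha u^\alpha_{v,j}\W_\alpha$. As $\W$ varies, these are exactly the arrays whose entries lie in $\mathcal U$. Over the rows belonging to $(v,i)$, the vector $\W^T\x$ has the law of
\[
S_{v,i}=\sum_j\B_{v,j}T_i^{(j)}.
\]
So the left side of \eqref{eq:penalized} equals $K\sum_v\Phi_v$, where
\[
\Phi_v=\sum_i\omega_i\,\E\left[(g(S_{v,i})-y_i)^2+\lambda\min(\|S_{v,i}\|^2,H)\right].
\]
In the \textsc{Yes} case the benchmark can take $\B_{v,j}=\I$ for $j=j_v$ and $\B_{v,j}=\mathbf 0$ otherwise. Then $S_{v,i}$ has the law of $T_i$, so $\OPT_\eps\le K|V|(1+4k\beta)$.

\emph{Flat lists have large loss.} We show that, for small $\theta$, we have $\Phi_v\ge C_2$ whenever $g\in\cG$ and $(\B_{v,j})_j$ is $\theta$-flat. Consider the rounding $\rho_v=(\sum_j\B_{v,j},\B_{v,1},\dots,\B_{v,N})$. The vectors $S_{v,i}$ and $\rho_v(T_i)$ have the same mean and covariance.

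Suppose $\|\rho_v\|>R$. The sum of $\E\|S_{v,i}\|^2$ over the guards is $\|\rho_v\|^2$, so some guard has $\E\|S_{v,i}\|^2\ge2H$. For a guard, $S_{v,i}$ is either constant or a sum of vectors with independent random signs. In both cases $\E\|S_{v,i}\|^4\le3(\E\|S_{v,i}\|^2)^2$. The Paley--Zygmund inequality gives $\Pr[\|S_{v,i}\|^2\ge H]\ge1/12$. Hence $\Phi_v\ge\lambda\beta H/12=C_2$.

Suppose instead that $\|\rho_v\|\le R$. Then the summands of $S_{v,i}$ have norm $O(\theta R)$, and its covariance is $O(R^2)$. We claim that the Wasserstein-$2$ distance between $S_{v,i}$ and $\rho_v(T_i)$ tends to $0$ with $\theta$, uniformly in $N$ and in the matrices. Otherwise take a sequence of counterexamples, center them, and pass to a subsequence whose covariances converge. By the Lindeberg--Feller theorem, both laws converge weakly to the same Gaussian. Their second moments converge too, so both converge in Wasserstein-$2$ distance, a contradiction. Every $g\in\cG$ is $1$-Lipschitz, so \eqref{eq:test} now gives $\Phi_v\ge C_2$ for small $\theta$.

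\emph{Deciding the instance.} Take $\theta$ small enough that also $(1-\theta)C_2>C_1(1+4k\beta)$. Run the algorithm, and accept if more than $\theta|V|$ of the lists defined by its output are not flat. In the \textsc{Yes} case, \eqref{eq:penalized} forces this to happen. In the \textsc{No} case it never happens.
\end{proof}

For unrestricted predictors we use an average-case assumption. A \emph{clause} of arity $r$ is an ordered tuple of $r$ signed, distinct variables out of $N$. Given $\sigma\in\{\pm1\}^N$ and a distribution $Q$ on $\{\pm1\}^r$, a \emph{$Q$-planted clause} has uniformly random variables, and signs chosen so that the values of its literals under $\sigma$ are an independent sample from $Q$. We call $Q$ \emph{$3$-wise uniform} if any three coordinates are uniformly distributed. We need the following special case of \cite[Conjecture 1.5]{FPV}, which that paper supports by lower bounds for statistical algorithms.

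\begin{conjecture}[Planted Constraint Satisfaction]\label{conj}
Fix a $3$-wise uniform $Q$ and $\alpha,\gamma\in(0,1)$. Let $Q^\alpha=(1-\alpha)Q+\alpha\cdot\mathrm{Uniform}$. Given $\lceil N^{2-\gamma}\rceil$ independent clauses, no randomized polynomial-time algorithm decides correctly, with probability $2/3$, whether they are uniformly random or $Q^\alpha$-planted for some $\sigma$.
\end{conjecture}

The next lemma hides an arbitrary isotropic vector inside such a clause.

\begin{lemma}\label{lem:bits}
Let $U$ be finitely supported and isotropic in $\R^k$. For every large even $D$ there is a $3$-wise uniform distribution on $\{\pm1\}^{k\times D}$ whose vector $S$ of row sums can be coupled with $U$ so that $\E\|S/\sqrt D-U\|^2\to0$ as $D\to\infty$.
\end{lemma}

\subsection{Proof of Main Result}\label{sec:proof}
\begin{proof}[Proof of Theorem \ref{thm:proper}]
The bounds on $\Gamma$ were shown after Definition \ref{def:gamma} and in Lemma \ref{lem:pair}.

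(a) Fix $R$ with $\Gamma_R<C$, and then a small $\eta$. Choose $(f^*,\W^*)$ with $\cL_\eps(f^*,\W^*)\le\min(\|\y\|^2,\OPT_\eps+\eta\|\y\|^2)$. Let $B=1/\eta$, so that $\|\X\W^*\|\le B\|\y\|$. Take $m$ to be a sufficiently large constant multiple of $d(\log^3(2d)+\log(2n))$. By Markov's inequality and a union bound, with probability $0.97$ all $J$ sampling matrices have the following two properties. They are $(1\pm\eta)$ subspace embeddings, and the supremum in Lemma \ref{lem:conc} is at most $\eta\|\y\|^2$ for both $\mathcal H=\cG$ and $\mathcal H=\{f^*\}$.

Each sampling matrix has $\Delta\le\eta\|\y\|^2$ with probability at least $\eta/2$. So the selected one does with probability $0.99$. We assume these events and that of Claim \ref{claim:sdp}, which together have probability at least $0.95$.

Claim \ref{claim:sdp} gives $\eta\|\S\X\hat\W\|^2=O(\|\y\|^2)$. Hence $\|\X\hat\W\|=O(\|\y\|/\sqrt\eta)\le B\|\y\|$, and the learner is bounded. Evaluating the sampled loss at $(f^*,\W^*)$ gives $\OPT_\eps^\S\le\OPT_\eps+\Delta+3\eta\|\y\|^2$. Therefore
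\[
\|\hat g(\X\hat\W)-\y\|^2\le\cL_\eta^\S(\hat g,\hat\W)-\Delta+\eta\|\y\|^2\le\Gamma_R\OPT_\eps+(\Gamma_R-1)\Delta+O(\sqrt\eta)\|\y\|^2 .
\]
We have $\Gamma_R\ge1$ and $\Delta\le\eta\|\y\|^2$. By \eqref{eq:trivial}, the right side is at most $C\cdot\OPT_\eps$ for small $\eta$.

(b) Suppose a learner has factor $C$, and fix $C_1\in(C,\Gamma)$. If it is bounded with constant $B$, take $\lambda$ with $C+\lambda B^2(1+1/\eps)\le C_1$. By \eqref{eq:trivial}, its output satisfies \eqref{eq:penalized} for every $H$, so Claim \ref{claim:np} applies.

Now assume \eqref{eq:growth} in place of boundedness. Take $\lambda$ with $C(1+8\lambda/(c\eps))\le C_1$, and let $H$ be given by Claim \ref{claim:np}. Choose a rational $s\in(0,H^{-1/2}]$ and an integer $K$ with $\lambda/c\le Ks^2\le2\lambda/c$. Before running the learner, append $K$ copies of each of the rows $s\x_i$ and $-s\x_i$, with label $0$. By \eqref{eq:growth}, the new rows add at least $\lambda\sum_i\min(\|\W^T\x_i\|^2,H)$ to the error of any output. They add at most $4Ks^2\|\X\W\|^2\le\frac{8\lambda}{c\eps}\cL_\eps(f,\W)$ to $\cL_\eps(f,\W)$. So the output again satisfies \eqref{eq:penalized}.
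\end{proof}

If Claim \ref{claim:sdp} is replaced by minimization of $\cL^\S_\eps$ through exhaustive search, the proof of (a) gives every factor above $1$. This justifies our earlier statement about unlimited running time.

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Apply Theorem \ref{thm:proper}(a) with $\cG=\Lip_q$, where $q$ is given by Lemma \ref{lem:limit}. This family is explicit by Lemma \ref{lem:net}.

(b) Take the objects of Lemma \ref{lem:pair}, and write $T_j=\bmu+\Sig^{1/2}U_j$ with $U_j$ isotropic. For a large even constant $D$, let $Q_j$ be the distribution that Lemma \ref{lem:bits} gives for $U_j$. Then $Q=Q_0\otimes Q_1$ is $3$-wise uniform. Each clause consists of two halves, and each half is a $k\times D$ array of literals. Put $\alpha=1/D$.

We are given $n=\lceil N^{2-\gamma/2}\rceil$ clauses. For each one, draw $j\in\{0,1\}$ independently with probabilities $\pi_0,\pi_1$. Create a row $\x=(\x^{(0)},\x^{(1)},\dots,\x^{(N)})\in(\R^k)^{N+1}$ with label $y_j$, as follows. Set $\x^{(0)}=\bmu$. If variable $v$ occurs in row $c$ of half $j$ with sign $\pm$, set $\x^{(v)}=\pm\Sig^{1/2}\be_c/\sqrt D$. All other blocks are zero. The slack in \eqref{eq:pair} allows these constants to be rounded to rationals. Run the learner and compute its error. As $d=k(N+1)$, it reads $o(n)$ labels.

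Suppose the clauses are planted with assignment $\sigma$. Define $\W$ by $\W^T\x=\x^{(0)}+\sum_v\sigma_v\x^{(v)}$. This equals $\bmu+\Sig^{1/2}S/\sqrt D$, where $S$ is the vector of row sums of the literal values in half $j$. By Lemma \ref{lem:bits}, the expected contribution of one row to $\cL_\eps(f,\W)$ tends to $\pi_0\ell_f(T_0,y_0)+\pi_1\ell_f(T_1,y_1)$ as $D\to\infty$. (The uniform component of $Q^\alpha$ contributes $O(\alpha)$.) For fixed $D$ the contributions are independent and bounded. So by \eqref{eq:pair} we can fix $D$ and $\delta>0$ such that, with probability $9/10-o(1)$, the learner's error is at most $n(\pi_0\pi_1(y_1-y_0)^2-\delta)$.

Suppose the clauses are uniform. The two halves then have the same law, so $\y$ is independent of $\X$. Condition on $\X$, the learner's randomness and the labels it read. This fixes $\hat\y$, while the unread labels remain independent with their original law. Clipping $\hat\y$ to $[y_0,y_1]$ only reduces the error. After clipping, each unread label contributes a bounded amount with mean at least $\pi_0\pi_1(y_1-y_0)^2$. By Hoeffding's inequality, the error is at least $n(\pi_0\pi_1(y_1-y_0)^2-o(1))$ with probability $1-o(1)$.

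Thresholding the error distinguishes the two cases, contrary to Conjecture \ref{conj}.
\end{proof}

\section{Results for Specific Non-Linearities}
This section proves Theorem \ref{thm:values}.

\medskip\noindent\textbf{Monotone Neurons.} Let $f(\bt)=h(\langle\bu,\bt\rangle)$. Use $g=f$ and the rounding $\rho(T)=\bmu=\E T$. Let $D=|f(\bmu)-y|$ and $Z=\pm\langle\bu,T-\bmu\rangle$, with the sign for which increasing $Z$ moves $f$ in the direction of $y$. Monotonicity and the Lipschitz bound give $|f(T)-y|\ge(D-Z_+)_+$. Put $\beta=\sqrt{1+\eps}-\sqrt\eps$, so that $1-\beta\sqrt\eps=\beta\sqrt{1+\eps}$. For every real $z$,
\[
(D-z_+)_+^2+\eps z^2+2\beta\sqrt\eps\,Dz\ \ge\ (1-\beta^2)D^2 .
\]
For $z\le0$ and for $0\le z\le D$ this follows by completing the square. For $z\ge D$ the left side is increasing. Since $\E Z=0$ and $\E Z^2\le\E\|T\|^2$, taking expectations gives $\ell_f(T,y)\ge(1-\beta^2)D^2$. Hence $\Gamma\le1/(1-\beta^2)=\frac12(1+\sqrt{1+1/\eps})$.

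\medskip\noindent\textbf{All Other Links.} We first check that a link which is monotone on every line is a monotone neuron. For $\inf f<c<\sup f$, the closed set $\{f\ge c\}$ and its complement are both non-empty and convex. So $\{f\ge c\}$ is a half-space. These half-spaces are nested, so they share a normal vector $\bu$. Thus $f$ is a monotone function of $\langle\bu,\bt\rangle$.

Now let $f\in\cF$ be non-monotone on a line with direction $\bu$. There are three points on this line whose middle point $\bmu$ has a value strictly above both others, or strictly below both. By continuity, there are labels $y_0\ne y_1$ that $f$ attains on each side of $\bmu$. So there are two-point vectors $T_j$ with $f(T_j)\equiv y_j$, mean $\bmu$ and covariance $\sigma_j^2\bu\bu^T$, say with $0<\sigma_0\le\sigma_1$. The test $(1,T_j,y_j)_{j=0,1}$ does not depend on $\eps$, and $\ell_f(T_j,y_j)=O(\eps)$.

For any rounding, $\rho(T_j)$ has the law of $\A\bmu+\sigma_jZ$ for one centered Gaussian vector $Z$ in $\R^q$. Comparing densities on their common support shows that the law of $\rho(T_1)$ is at least $(\sigma_0/\sigma_1)^q$ times the law of $\rho(T_0)$. So for every $g$,
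\[
\sum_j\E\big(g(\rho(T_j))-y_j\big)^2\ge\tfrac12(\sigma_0/\sigma_1)^q(y_1-y_0)^2 .
\]
Thus $\Gamma=\Omega(1/\eps)$, which completes part (a).

\medskip\noindent\textbf{Saturating Links.} By reflection, assume that $f$ is bounded on $(-\infty,0]$. Fix $t_0,t_1$ with $f(t_0)\ne f(t_1)$, and fix $\mu<\min(t_0,t_1,0)$. Let $T_j$ be the two-point variable with mean $\mu$, variance $v=\eps^{-1/2}$ and upper atom $t_j$. Its other atom is negative and has probability $(t_j-\mu)^2/((t_j-\mu)^2+v)=O(\sqrt\eps)$. So $\E f(T_j)=f(t_j)+O(\sqrt\eps)$ and $s_f(T_j)^2=O(\sqrt\eps)$. Hence $\Gamma^*=\Omega(\eps^{-1/2})$.

\medskip\noindent\textbf{The ReLU.} Let $T$ have mean $\mu$ and variance $\sigma^2>0$. Put $e(T)=\E T_+-\mu_+=\min(\E T_+,\E T_-)$. Since $T_+T_-=0$,
\[
e(T)^4\le\Cov(T_+,T_-)^2\le\Var(T_+)\Var(T_-)\le\sigma^2\Var(T_+).
\]
Let $T'$ have the same mean and variance, with $0\le e(T')\le e(T)$. Put $x=e(T)/\sigma$ and $z=\sqrt{1+x^4/\eps}$. Then
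\[
\left(\frac{\E T_+-\E T'_+}{s_f(T)+s_f(T')}\right)^4\le\frac{x^4}{(\sqrt{x^4+\eps}+\sqrt\eps)^4}=\frac{z-1}{\eps(z+1)^3}\le\frac1{27\eps},
\]
with the last maximum attained at $z=2$. This gives the upper bound.

For the lower bound, take the two-point variable with mean $0$ and variance $1$ that is negative with probability $p$. It has $\E T_+=\sqrt{p(1-p)}$ and $s_f(T)^2=p^2+\eps$. Comparing $p=\sqrt{3\eps}$ with $p\to0$ gives
\[
\Gamma^*\ge1+\frac{\sqrt{3\eps}\,(1-\sqrt{3\eps})}{9\eps}=\frac1{\sqrt{27\eps}}+\frac23 .
\]
This completes part (b). It has the following consequence for the original form of the guarantee.

\begin{corollary}\label{cor}
Let $f$ be the ReLU, and let $\eps\le1/4$ be the square of a positive rational. Unless $\mathsf{NP}=\mathsf{RP}$, a polynomial-time algorithm that achieves \eqref{eq:ghm} with probability $9/10$ has $C\ge\frac14(27\eps)^{-1/2}$.
\end{corollary}
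\begin{proof}
Append the rows $\pm\sqrt\eps\,\x_i$ with label $0$. The squared error on the new instance is $\cL_\eps$ on the old one, and its minimum $\OPT_\eps$ is attained. The additive term of \eqref{eq:ghm} on the new instance is $\eps(1+2\eps)\|\X\w^*\|^2\le3\OPT_\eps$. So we obtain a proper learner with factor $4C$. Apply Theorem \ref{thm:proper}(b), using \eqref{eq:growth}.
\end{proof}

\noindent\textbf{The Absolute Value.} Put $c=\sqrt{2/\pi}$ and let $G,G'$ be independent standard Gaussians. Let $T$ be a random sign and $y=1+\eps$. Then $\ell_f(T,y)=\eps(1+\eps)$, while every rounding has error at least $\min_\beta\E(\beta|G|-y)^2=(1-c^2)y^2$. So $\Gamma\ge(1-c^2)(1+1/\eps)$.

For the upper bound, let $T$ have mean $\mu$ and variance $\sigma^2$, and put $r=\sqrt{\mu^2+\sigma^2}$. Use $\rho(T)=c(1+\eps)(\mu+\sigma G)$. The function $u\mapsto\E|\sqrt u+\sigma G|$ is concave, because its derivative $\Pr[|\sigma G|\le\sqrt u]/(2\sqrt u)$ is non-increasing. Jensen's inequality gives $\E|\mu+\sigma G|\ge\E|\mu G'+\sigma G|=cr$. So for $y\ge0$,
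\begin{align*}
\E(|\rho(T)|-y)^2&\le c^2\big((1+\eps)r-y\big)^2+(1-c^2)y^2,\\
\ell_f(T,y)&\ge(r-y)^2+\eps r^2=\frac{\big((1+\eps)r-y\big)^2+\eps y^2}{1+\eps}.
\end{align*}
For $y<0$, the error is at most $(c(1+\eps)r+|y|)^2$, and $\ell_f(T,y)\ge(1+\eps)r^2+y^2$. In both cases the ratio is at most $\max\{1+c^2(1+\eps),\ (1-c^2)(1+1/\eps)\}$. For $\eps\le1/4$ the second term is the larger.

Finally, if $\E T^2=\E T'^2=r^2$, then $\E|T|-\E|T'|\le r-\E|T'|\le\sqrt{\Var|T'|}\le s_f(T')$. So $\Gamma^*\le2$, which completes part (c).

\section{Discussion and Future Work}
Our results show that leverage score sampling loses nothing relative to the best efficient learner, and they identify the cost of efficiency for each non-linearity. They have three limitations.

First, Theorem \ref{thm:main}(b) relies on an average-case conjecture and stops at $d^{2-\gamma}$ labels. The proof of Lemma \ref{lem:bits} uses rare large values to cancel third moments, but such values cannot reduce a fourth moment. We do not determine the best factor for a learner that has both an unrestricted output and an arbitrary polynomial number of labels.

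Second, $\eps$ and the distance from $C$ to the threshold are constants throughout. When links are enumerated, as in Theorem \ref{thm:main}(a), the exponent of the running time depends on them. A practical algorithm attaining the factor $(27\eps)^{-1/2}+O(1)$ for the ReLU would be valuable.

Third, the lower bounds concern worst-case data. They are consistent with the experiments of \cite{GHM}, in which gradient descent performs well on polynomial features. It would be interesting to find the corresponding thresholds for those structured designs.

\begin{thebibliography}{99}
\bibitem{BKS} B. Barak, G. Kindler, and D. Steurer. On the optimality of semidefinite relaxations for average-case and generalized constraint satisfaction. \emph{ITCS}, 2013.
\bibitem{BRS} J. Bri\"et, O. Regev, and R. Saket. Tight hardness of the non-commutative Grothendieck problem. \emph{FOCS}, 2015. arXiv:1412.4413.
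\bibitem{DLS} A. Daniely, N. Linial, and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. \emph{NeurIPS}, 2013.
\bibitem{DKKTZ} I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, and N. Zarifis. Agnostically learning multi-index models with queries. \emph{FOCS}, 2024.
\bibitem{DKMR} I. Diakonikolas, D. Kane, P. Manurangsi, and L. Ren. Hardness of learning a single neuron with adversarial label noise. \emph{AISTATS}, 2022.
\bibitem{DKTZ} I. Diakonikolas, V. Kontonis, C. Tzamos, and N. Zarifis. Learning a single neuron with adversarial label noise via gradient descent. \emph{COLT}, 2022.
\bibitem{FGRW} V. Feldman, V. Guruswami, P. Raghavendra, and Y. Wu. Agnostic learning of monomials by halfspaces is hard. \emph{SIAM J. Comput.}, 2012.
\bibitem{FPV} V. Feldman, W. Perkins, and S. Vempala. On the complexity of random satisfiability problems with planted solutions. \emph{SIAM J. Comput.}, 2018. arXiv:1311.4821.
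\bibitem{FCG} S. Frei, Y. Cao, and Q. Gu. Agnostic learning of a single neuron with gradient descent. \emph{NeurIPS}, 2020.
\bibitem{GHM} A. Gajjar, C. Hegde, and C. Musco. Active learning for single neuron models with Lipschitz non-linearities. \emph{AISTATS}, 2023. arXiv:2210.13601.
\bibitem{GTX} A. Gajjar, W. M. Tai, X. Xu, C. Hegde, Y. Li, and C. Musco. Agnostic active learning of single index models with linear sample complexity. \emph{COLT}, 2024.
\bibitem{GKMR} S. Goel, A. Klivans, P. Manurangsi, and D. Reichman. Tight hardness results for training depth-2 ReLU networks. \emph{ITCS}, 2021.
\bibitem{GGKS} A. Gollakota, P. Gopalan, A. Klivans, and K. Stavropoulos. Agnostically learning single-index models using omnipredictors. \emph{NeurIPS}, 2023.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz, and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
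\bibitem{GRSW} V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. \emph{SODA}, 2012.
\bibitem{ILTW} C. W. In, Y. Li, W. M. Tai, and X. Wu. Active regression for single-index models with unknown link functions. \emph{ICML}, 2026. arXiv:2608.01287.
\bibitem{LeT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LT} Y. Li and W. M. Tai. Near-optimal active regression of single-index models. \emph{ICLR}, 2025.
\bibitem{Nes} Y. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optimization Methods and Software}, 1998.
\bibitem{Rag} P. Raghavendra. Optimal algorithms and inapproximability results for every CSP? \emph{STOC}, 2008.
\bibitem{Tropp} J. Tropp. An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning}, 2015.
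\end{thebibliography}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:net}]
Assume $\eta\le1$. Cover the ball of radius $a$, and each dyadic shell out to radius $b$, by a constant number of points. This gives a set $P$ of size $O(\log(2b/a))$ such that every $\bt$ with $\|\bt\|\le b$ is within $\eta(\|\bt\|+a)$ of some $\bp\in P$. For every choice of values
\[
c_\bp\in\{-\|\bp\|+j\eta(\|\bp\|+a):0\le j\le\lceil2/\eta\rceil\},\qquad \bp\in P,
\]
list the function $h(\bt)=\min\{\|\bt\|,\ \min_\bp(c_\bp+\|\bt-\bp\|)\}$. It is $1$-Lipschitz and $h(\mathbf 0)=0$. There are $(2b/a)^{O(1)}$ such functions.

Given a link $f$, choose the values so that $f(\bp)\le c_\bp\le f(\bp)+\eta(\|\bp\|+a)$. Then $h\ge f$ everywhere. For $\|\bt\|\le b$ and $\bp$ as above,
\[
h(\bt)\le f(\bt)+2\|\bt-\bp\|+\eta(\|\bp\|+a)\le f(\bt)+4\eta(\|\bt\|+a).
\]
So the list is a $(4\eta,a,b)$-net of $\Lip_k$. For a subfamily $\cF$, keep one member for each $h$ that approximates some member. This is an $(8\eta,a,b)$-net of $\cF$. Rescaling $\eta$ finishes the proof.
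\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:conc}]
The statement depends only on the column span of $\X$, so assume that its columns are orthonormal. Then $\|\X\W\|=\|\W\|$, and the rows $\mathbf z_l$ of $\S\X$ satisfy $\|\mathbf z_l\|^2\le2d/m$.

Take an $(\eta,\|\y\|/\sqrt n,B\|\y\|)$-net $\mathcal H'$ of $\mathcal H$ from Lemma \ref{lem:net}. Replacing $h$ by its neighbor moves $h(\X\W)$ by at most $\eta(B+1)\|\y\|$. It moves $\S h(\X\W)$ by at most $\eta(B\|\S\X\|_{op}+\sqrt2)\|\y\|$. By Lemma \ref{lem:embed} and $\E\|\S\y\|^2=\|\y\|^2$, the expected supremum changes by $O(\eta B^2)\|\y\|^2$. Fix $\eta$ so that this is at most $\delta\|\y\|^2/2$. From now on constants depend on $q,B,\delta$, and $\log|\mathcal H'|=O(\log2n)$.

Let $\mathcal V=\{\S h(\X\W):h\in\mathcal H',\ \|\W\|\le B\|\y\|\}\subset\R^m$, which contains $\mathbf 0$. For $\mathbf v\in\mathcal V$ put $\phi_l(\mathbf v)=v_l^2-2(\S\y)_lv_l$. The quantity inside the absolute value is $\sum_l\phi_l$ minus its expectation. By symmetrization, it suffices to bound $2\,\E\sup_{\mathbf v}|\sum_l\xi_l\phi_l(\mathbf v)|$, where the $\xi_l$ are independent random signs. Given $\S$, we have
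\[
\|\phi(\mathbf v)-\phi(\mathbf v')\|\le\Lambda\|\mathbf v-\mathbf v'\|_\infty,\qquad \Lambda=2B\|\y\|\,\|\S\X\|_{op}+2\|\S\y\| .
\]
Note that $\E\Lambda=O(\|\y\|)$.

The set $\mathcal V$ lies in the $\ell_\infty$ ball of radius $u_1=B\|\y\|\sqrt{2d/m}$. For fixed $h$, the map $\W\mapsto\mathbf v$ is $1$-Lipschitz from the seminorm $\|\W\|_*=\max_l\|\W^T\mathbf z_l\|$ to $\ell_\infty$. A standard Gaussian matrix $\mathbf G$ has $\E\|\mathbf G\|_*=O(\sqrt{d\log(2m)/m})$. The dual Sudakov inequality \cite[Section 3.3]{LeT} states that a Euclidean ball of radius $r$ is covered by $\exp(O(r\,\E\|\mathbf G\|_*/u)^2)$ balls of radius $u$ for $\|\cdot\|_*$. Together with the volume bound, this shows that the $\ell_\infty$ covering numbers of $\mathcal V$ satisfy, for $u\le u_1$,
\[
\log\mathcal N(u)\le O(\log2n)+\min\left\{O\big(u_1^2\log(2m)/u^2\big),\ dq\log(3u_1/u)\right\}.
\]
Dudley's inequality \cite[Chapter 11]{LeT} bounds the expectation over $\xi$ by $O(\Lambda)\int_0^{u_1}\sqrt{\log\mathcal N(u)}\,du$. Use the volume bound below $u_1/\sqrt d$ and the Sudakov bound above it. After averaging over $\S$, the result is
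\[
O\left(\|\y\|^2\sqrt{d/m}\,\Big(\sqrt{\log2n}+\sqrt{\log2m}\,\log2d\Big)\right).
\]
For large $c$ this is at most $\delta\|\y\|^2/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:flat}]
An instance of Smooth Label Cover is a regular graph $(V,E)$ with a map $\pi_{e,v}:[N]\to[N']$ for each edge $e$ and each endpoint $v$. A labeling $(j_v)$ satisfies $e=uv$ if $\pi_{e,u}(j_u)=\pi_{e,v}(j_v)$. We use the following theorem of \cite{GRSW}, in the form of \cite[Theorem 2.1]{BRS}.

\emph{For all $\zeta,\gamma>0$ there are $N,N'$, and an integer $t$ depending only on $\zeta$, such that it is NP-hard to distinguish instances in which some labeling satisfies all edges from instances in which every labeling satisfies less than a $\zeta$ fraction. This holds for instances with the following properties.}
\begin{enumerate}
\item \emph{For every $v$ and $j\ne j'$, at most a $\gamma$ fraction of the edges $e$ at $v$ have $\pi_{e,v}(j)=\pi_{e,v}(j')$.}
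\item \emph{Every fiber of every $\pi_{e,v}$ has at most $t$ elements.}
\item \emph{Every set of $\delta|V|$ vertices contains at least $\delta^2|E|/2$ edges.}
\end{enumerate}

Take $\zeta=\theta^6/64$, $M=16t^2/\theta^2$ and $\gamma=\theta^2/(4M^2)$. Let $\mathcal U$ consist of the vectors $z$ such that
\begin{equation}\label{eq:fold}
\sum_{j\in\pi_{e,u}^{-1}(c)}z_{u,j}=\sum_{j\in\pi_{e,v}^{-1}(c)}z_{v,j}\qquad\text{for all }e=uv\in E,\ c\in[N'].
\end{equation}
The indicator vector of a labeling that satisfies all edges lies in $\mathcal U$. This gives the \textsc{Yes} case.

Now suppose that an array $(\B_{v,j})$ satisfies \eqref{eq:fold} and has more than $\theta|V|$ non-flat vertices. For such a vertex let $\nu_v=(\sum_j\|\B_{v,j}\|^2)^{1/2}>0$, and define
\[
L_v=\{j:\|\B_{v,j}\|\ge\theta\nu_v/2\},\qquad L'_v=\{j:\|\B_{v,j}\|\ge\theta\nu_v/(4t)\}.
\]
Then $1\le|L_v|\le4/\theta^2$ and $|L_v'|\le M$. Call an edge $e$ \emph{good} if each endpoint $v$ is non-flat and has $\pi_{e,v}$ injective on $L'_v$. By properties 1 and 3, the fraction of good edges is at least $\theta^2/2-\gamma M^2=\theta^2/4$.

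Let $e=uv$ be good, with $\nu_u\ge\nu_v$. Choose $j$ with $\|\B_{u,j}\|>\theta\nu_u$, and let $c=\pi_{e,u}(j)$. No other element of this fiber lies in $L_u'$. So by property 2, the left side of \eqref{eq:fold} has norm at least $3\theta\nu_u/4$. On the right side, the terms outside $L_v'$ have total norm at most $\theta\nu_v/4\le\theta\nu_u/4$, and at most one term has its index in $L'_v$. That term must therefore exist and have norm at least $\theta\nu_u/2\ge\theta\nu_v/2$. Hence some pair of labels in $L_u\times L_v$ satisfies $e$.

Give each non-flat vertex an independent uniform label from $L_v$, and label the other vertices arbitrarily. The expected fraction of satisfied edges is at least $(\theta^2/4)(\theta^2/4)^2=\zeta$. So no such array exists when every labeling satisfies less than a $\zeta$ fraction. This gives the \textsc{No} case.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bits}]
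We first construct $S$ with even coordinates in $[-D,D]$ such that
\begin{equation}\label{eq:moments}
\E S=\mathbf 0,\qquad \E SS^T=D\,\I,\qquad \E S^{\otimes3}=\mathbf 0 .
\end{equation}
Let $\Lambda=\lfloor D^{1/4}\rfloor$ and $D'=D/(1+1/\Lambda)-1$. Given $U$, round each coordinate of $\sqrt{D'}\,U$ to an adjacent even integer, independently and without bias. The result $S^0$ has mean zero and a diagonal covariance matrix with diagonal entries in $[D',D'+1]$.

Let $\chi$ be independent of $S^0$, equal to $-\Lambda$ with probability $1/(\Lambda^3+1)$ and to $1$ otherwise. Then
\[
\E\chi^3=0,\qquad 1\le\E\chi^2\le1+1/\Lambda,\qquad \E(\chi-1)^2=O(1/\Lambda).
\]
So $\chi S^0$ has vanishing first and third moments, and a diagonal covariance matrix with diagonal entries in $[D',D]$. To each coordinate add an independent symmetric variable on $\{0,\pm2\lceil\sqrt D\rceil\}$ that raises the variance to exactly $D$. The added variance is at most $D-D'=o(D)$.

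The resulting vector $S$ satisfies \eqref{eq:moments}. Its coordinates are even and of size $O(D^{3/4})$, so they lie in $[-D,D]$ for large $D$. Each step changed the vector by $o(\sqrt D)$ in $L^2$, and $D'/D\to1$. So $\E\|S/\sqrt D-U\|^2\to0$.

Given $S$, choose the $k$ rows independently and uniformly among the strings in $\{\pm1\}^D$ with the prescribed sums. The conditional expectation of a product of $j$ distinct bits of row $c$ is a polynomial of degree $j$ in $S_c$ (a Krawtchouk polynomial). Hence the expectation of any product of at most three bits is determined by the moments of $S$ up to order three. The uniform distribution on $\{\pm1\}^{k\times D}$ arises from its own row sums in the same way, and those sums also satisfy \eqref{eq:moments}. So our distribution is $3$-wise uniform.
\end{proof}

\end{document}
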